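# Planning under Churn with Few User Types: Hardness at Three Types and a SETH-Tight Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rec-APC model of Keinan and Ben-Porat, a recommender serves a user of hidden type who leaves at the first dislike. For $d$ types and a set $K$ of categories, their algorithm finds an $\varepsilon$-optimal policy in time $|K|\,\varepsilon^{-(2d-2)}$, up to logarithms and factors polynomial in the effective horizon. We study how far this can be improved for fixed $d$. Up to the same factors, $|K|+\varepsilon^{-\gamma}$ arithmetic operations suffice for every $\gamma>(d-1)/2$. Under the Strong Exponential Time Hypothesis (SETH), for every $d\ge3$, no algorithm that is near-linear in $|K|$ has an exponent below $(d-1)/2$. Under the same hypothesis, allowing any fixed polynomial in $|K|$ saves only $o(d)$ in the exponent. Finally, exact finite-horizon planning takes time polynomial in the input and the horizon for two types with positive preferences, but is NP-hard for three.

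## 1 Introduction

A recommender system (RS) that cannot identify its users may still know how a few broad user types respond to its content. It must then infer the type during the session, while any poor recommendation may end that session. Keinan and Ben-Porat [1] formalized this task as Recommendation with Aggregated Preferences under Churn (Rec-APC). They proved that optimal policies eventually repeat one category when preferences are distinct, and they gave approximation algorithms. They left open whether optimal planning is tractable or hard.

Aggregation is meant to keep the number of types small, so the case of few types and many categories is of particular interest. For this case, [1, Proposition 3.3] discretizes the belief simplex. With $d$ types, horizon $H$ and largest like-probability $p_{\max}$, it reaches additive error $\varepsilon$ in time
$$O\Big(H\,|K|\,d\,\big(\varepsilon(1-p_{\max})^2\big)^{-(2d-2)}\Big).$$

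The model has much structure that this bound does not use. The type never changes, belief updates commute, and a policy is just a sequence. One might therefore hope for an efficient exact algorithm whenever $d$ is fixed. In this paper we show that, unless $\mathrm P=\mathrm{NP}$, this hope ends at two types, and we quantify the cost of accuracy from three types on.

### 1.1 Our contribution

Our main result identifies the exponent of $1/\varepsilon$.

**Theorem 1.1 (Informal statement of Theorems 3.1 and 5.1).** *Fix $d\ge3$ and assume SETH. Among algorithms that are near-linear in $|K|$ and polynomial in $1/(1-p_{\max})$, the infimum of the attainable exponents of $1/\varepsilon$ is $(d-1)/2$.*

Within this class, which contains the algorithm of [1], the exponent $2d-2$ can thus be divided by four and by no more. The upper bound is unconditional. Theorem 5.2 adds that, under SETH, an exponent of $(1/2-o(1))d$ remains necessary with any fixed polynomial dependence on $|K|$.

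Our second result locates the boundary of exact tractability. With two types and positive preferences, exact value iteration is polynomial in the input and the horizon (Proposition 3.3). With three types, planning is NP-hard, even with distinct preferences and $p_{\max}\le3/4$ (Theorem 4.1). This answers the hardness question of [1], on instances covered by its convergence theorem.

### 1.2 Related work

**Planning with hidden user types.** Ben-Porat et al. [3] solve the case of two types and two categories exactly, and they also treat two categories with many types. Rusmevichientong and Van Roy [4] and David et al. [5] study related sequencing problems with a fixed hidden profile. Planning without observations is NP-hard in general [6], as is optimizing over products of given matrices [7]. Those reductions use a growing number of states. Ours use a fixed number of types, and the user never moves between them.

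**Convex approximation.** The exponent $(d-1)/2$ is familiar from the approximation of convex bodies by polytopes [8]. That result bounds the size of a representation, whereas we must also perform Bellman updates in time near that size. To do so we combine the Gibbs variational formula, the coordinate-by-coordinate maximization of fast Legendre transforms [9], and monotone matrix searching [10]. We use a data structure of Arya, da Fonseca and Mount [11] as a black box.

**Lower-bound techniques.** We rely on SETH [12] and its consequence for Orthogonal Vectors [13]. Grouping variables into blocks is standard; see [14]. Expressing Partition as an ordered quadratic form follows the half-product problem of Badics and Boros [15]. Our task is to realize such problems with a constant number of types, in a model where any category can be played at any time.

The closest work is [1], together with its later version [2], which states the same exponent $2d-2$. We know of no better published exponent for Rec-APC, and of no published lower bound for a fixed number of types.

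## 2 Problem Definition

### 2.1 The Model

An instance has types $M=\{1,\dots,d\}$, a positive prior $q$ on $M$, and a finite set $K$ of categories. Category $k$ has a *row* $P_k\in[0,1)^d$. A user of hidden type $m\sim q$ likes $k$ with probability $P_k(m)$, independently across rounds, and leaves at the first dislike. A policy is a sequence of categories, which we identify with its sequence of rows $R=(R_1,R_2,\dots)$.

**Useful notation.** Products, quotients, exponentials and logarithms of vectors are coordinatewise. We write $\|\cdot\|$ for the maximum norm and $\operatorname{osc}(v)=\max_m v(m)-\min_m v(m)$. The *mass* and the *tail* at round $t$ are
$$w_t^R=qR_1\cdots R_t,\qquad U_t^R=\sum_{s\ge t}w_s^R .$$
By [1, Lemma 2.3], the expected number of likes is $V(R)=\|U_1^R\|_1$. The first $H$ rounds contribute $V_H(R)=\sum_{t\le H}\|w_t^R\|_1$. The optimum $V^\star$ is attained, by compactness.

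The *effective horizon* is $\kappa=\max\{2,1/(1-p_{\max})\}$, where $p_{\max}$ is the largest entry of any row. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a sequence of some finite length $H$ with $V_H\ge V^\star-\varepsilon$.

**Observation 2.1.** *Every policy satisfies $V-V_H\le\kappa e^{-H/\kappa}$. Changing all entries by at most $\xi$, within $[0,1-1/\kappa]$, changes $V$ and $V_H$ by at most $\kappa^2\xi$.*

These bounds follow by summing $(1-1/\kappa)^t$ and $\xi t(1-1/\kappa)^{t-1}$, respectively. We also use two direct consequences of the definitions, for perturbations of rounds $1,\dots,T$ of a policy with positive rows:
$$\big\|\ln U_t^{Re^h}-\ln U_t^R\big\|\le\sum_{j\le T}\|h_j\|,\tag{1}$$
$$V\big(R(1+z)\big)=V(R)+\sum_{\emptyset\ne I\subseteq[T]}\Big\langle U^R_{\max I},\prod_{t\in I}z_t\Big\rangle.\tag{2}$$

### 2.2 Computational Assumptions

SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm.

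In Orthogonal Vectors (OV), we receive two lists of $N$ Boolean vectors of dimension $\lceil\log^2N\rceil$. We must decide whether some vector of the first list is orthogonal to some vector of the second. The *OV hypothesis* excludes time $O(N^{2-\delta})$ for every $\delta>0$. It follows from SETH [12, 13].

Unless stated otherwise, running times count real arithmetic operations, including $\exp$ and $\ln$. When we call a bound tight, we read the hypothesis in this same model. The reductions output rational instances, so they apply equally to the word RAM. The notation $\tilde O$ hides polylogarithmic factors.

## 3 Dynamic Programming over Tails

In this section we give the upper bounds that the later constructions match.

**Theorem 3.1.** *Fix $d\ge2$ and $\gamma>(d-1)/2$. An $\varepsilon$-solution can be found in time $\tilde O\big(|K|+\kappa(\kappa^5/\varepsilon)^\gamma\big)$.*

The algorithm discretizes tails instead of beliefs. Let $\varphi(x)=-x\ln x$, with $\varphi(0)=0$. For vectors $u_1\ge\dots\ge u_H>0=u_{H+1}$ and positive rows $R$, put $\mu_t=u_t-u_{t+1}$ and
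$$\Phi(u,R)=\frac1{\|u_1\|_1}\Big(\langle u_1,\ln q\rangle-\varphi(\|u_1\|_1)+\sum_t\langle u_t,\ln R_t\rangle+\sum_{t,m}\varphi(\mu_t(m))\Big).$$

**Lemma 3.2.** *We have $\Phi(u,R)=\ln V_H(R)-\mathrm{KL}(\hat\mu\,\|\,\hat w^R)$, where hats denote normalization to distributions on $[H]\times M$.*

Planning therefore amounts to maximizing $\Phi$ over both arguments. Rounding $u$ costs only a relative entropy, which is quadratic in the mesh. Given $u$, each row is chosen by a linear optimization. The remaining terms separate over types, and scale invariance removes one dimension.

**Two user types.** In the plane, no discretization is needed.

**Proposition 3.3.** *For $d=2$ and positive rows, an optimal policy for horizon $H$ can be found in time $\tilde O(H^2|K|)$. For rational inputs, it can also be found with a number of bit operations polynomial in $H$ and the input length. For arbitrary rows and $d=2$, an $\varepsilon$-solution takes time $\tilde O(\kappa^2|K|)$, which is polylogarithmic in $1/\varepsilon$.*

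Appendix A contains the proofs.

## 4 Hardness with Three User Types

A third type changes the complexity of the problem.

**Theorem 4.1.** *For $d=3$ and $p_{\max}\le3/4$, the following tasks are NP-hard, even when all entries are distinct:*

1. *finding an $\varepsilon$-solution, with $\varepsilon$ given in binary;*
2. *comparing $V^\star$ with a given rational;*
3. *finding an optimal policy for a horizon given in unary.*

We describe the tools here and give the full proofs in Appendix B.

**Forcing a schedule.** We first restrict each category to one round. Fix $d\ge2$, an integer $T$, and rationals $0<r<p<1$. Let
$$\Gamma=\max\{d,\ T,\ r^{-T-1},\ (p-r)^{-1},\ (1-p)^{-1}\}.$$
Exponents written $O(1)$ in the constructions are absolute constants. A parameter is *small* if it is at most $\Gamma^{-C}$ for a sufficiently large absolute constant $C$.

Let $\bar P=(r,p,\dots,p)$ and $c=1/(2-r-p)$. The prior is $q(1)=c(1-r)$ and $q(m)=c(1-p)/(d-1)$ for $m\ge2$. Fix a small $\nu=\Gamma^{-C}$, and for $1\le k\le T+1$ set
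$$\lambda_k=(r/p)^k,\qquad S_k=\bar P\cdot\big(1+2\nu\lambda_k,\ 1-\nu\lambda_k^2,\ \dots,\ 1-\nu\lambda_k^2\big).$$
Put $\chi=\lambda_T-\lambda_{T+1}\ge\Gamma^{-2}$ and $\eta_0=\nu\chi^2/40$.

A row is *admissible for layer $t$* if it equals $S_t(1+z)$ with $\|z\|\le\eta_0$. A *layered instance* consists of a nonempty set of admissible rows for each layer $t\le T$, together with $S_{T+1}$ as layer $T+1$. A *path* plays a row admissible for layer $t$ in each round $t\le T$, and $S_{T+1}$ afterwards. We write $S$ for the path that plays $S_1,\dots,S_T$.

**Lemma 4.2.** *In a layered instance, every optimal policy uses layer $\min\{t,T+1\}$ in round $t$, and $p_{\max}<(1+p)/2$. For $t\le T+1$, the masses and tails of every path are within a factor of two of those of the constant policy $\bar P$. In particular, their entries lie in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$.*

**Encoding quadratic objectives.** Let $d\ge3$, and define
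$$f_t=U_t^S(1)\Big(1-\frac{U_t^S(1)}{\|U_t^S\|_1}\Big),\qquad g_t=2U_t^S(2).$$
The tail of the constant policy is $cr^t$ at type 1 and $cp^t/(d-1)$ elsewhere. By Lemma 4.2, we get $U_t^S(1)/5\le f_t\le U_t^S(1)$. Hence $f_t$, $g_t$ and $g_t-g_{t+1}=2w_t^S(2)$ all lie in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$.

A *chain program* offers a finite set of options $(x,y,b)\in\mathbb R^3$ in each layer $t\le T$. One selects an option in every layer so as to maximize
$$Q=\sum_{s<t}\big(f_tx_sx_t+g_ty_sy_t\big)+\sum_tb_t.$$
To *encode* an option of layer $t$ around a path $R$ at scale $\eta$, put $v=(x,y,-y,0,\dots,0)$ and create the row $R_t(1+z)$, where
$$z=\eta v+\frac{\eta^2b-\eta\langle U_t^R,v\rangle}{\|U_t^R\|_1}\,\mathbf 1.$$

**Lemma 4.3.** *Let $W\ge\Gamma$ bound the absolute values of all numbers in the options. Suppose that $\|\ln(R_t/S_t)\|\le\zeta$ for all $t$, and that $\eta,\zeta\le W^{-C}$ for a large absolute constant $C$. Then the encoded rows are admissible, $\|z\|\le\eta W^{O(1)}$, and $\langle U_t^R,z\rangle=\eta^2b$. The path encoding a selection has value*
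$$V(R)+\eta^2\big(Q\pm(\eta+\zeta)W^{O(1)}\big).$$

**Proof sketch of Theorem 4.1.** We express Partition as a chain program. All the weights $f_t,g_t$ are positive, yet we need the objective $-(\sum_jc_js_j)^2$ over signs $s_j$. We obtain the negative interactions by giving each item two layers whose $y$-values point in opposite directions. The $x$-values force those two layers to choose the same sign.

## 5 Optimality of the Exponent

We now turn from exact planning to the cost of accuracy.

**Theorem 5.1.** *Assume the OV hypothesis, or SETH. For every $d\ge3$ and $\gamma<(d-1)/2$ there is a $\delta>0$ such that no algorithm finds $\varepsilon$-solutions for $d$ types in time $\mathrm{poly}(\kappa)\cdot(|K|^{1+\delta}+\varepsilon^{-\gamma})$.*

**Theorem 5.2.** *Assume SETH. For every $\delta\in(0,1/2)$, every $C\ge1$ and all sufficiently large $d$, no algorithm finds $\varepsilon$-solutions for $d$ types in time $O(|K|^C\varepsilon^{-(1/2-\delta)d})$. This holds even when $p_{\max}\le3/4$.*

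Both theorems rest on a family of paths with exactly equal values, in which mixing two members incurs a quadratic loss.

**Lemma 5.3.** *Let $M'\subseteq M$ contain $D+1\ge2$ types. Let $I\subseteq[T]$ have least element $t_0$, and let $\theta>0$ be small. For each label $a\in[0,\theta]^{M'}$ there is a path $R(a)$ that differs from $S$ only at rounds in $I$ and types in $M'$, with the following properties.*

1. *$V(R(a))=V(S)$ and $\|\ln(R_t(a)/S_t)\|\le\theta\Gamma^{O(1)}$.*
2. *$\|\ln(R_t(a)/R_t(a'))\|\le3\operatorname{osc}(a-a')$.*
3. *The path that takes each round $t\in I$ from $R(a_t)$ has value at most $V(S)-\theta^2\Delta^2$, where $\Delta=\max_{t\in I}\operatorname{osc}(a_t-a_{t_0})$.*

*The entries of $R(a)$ can be computed in time polynomial in $T$, $d$, $\log\Gamma$ and the number of bits required.*

We take labels from the grid
$$\mathcal A_n=\{0\}\times\{0,\theta/n,\dots,(n-1)\theta/n\}^D .$$
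It has $n^D$ elements, and distinct labels satisfy $\operatorname{osc}(a-a')\ge\theta/n$. Thus an accuracy of order $n^{-2}$ forces all layers to agree on one of $n^D$ labels. This is the source of the exponent $D/2$.

The next lemma lets each label carry its own OV instance.

**Lemma 5.4.** *Let $d\ge3$ and $T=3L$. Given two lists of $J$ vectors in $\{0,1\}^{L-1}$, one can construct a chain program whose maximum is $0$ if the lists contain an orthogonal pair, and at most $-1$ otherwise. It has $J$ options per layer, its numbers are bounded by $(J\Gamma)^{O(1)}$, and it takes $J\cdot\mathrm{poly}(T)$ operations to construct.*

**Proof sketch of Theorems 5.1 and 5.2.** For the first theorem, we split a large OV instance into many small ones and encode each around its own path $R(a)$. For the second, disjoint groups of types store assignments to blocks of variables, and each layer checks the clauses of a few blocks. Appendix C gives the full proofs.

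## 6 Discussion and Future Work

For $d\ge3$ and under SETH, the exponent $(d-1)/2$ is optimal among algorithms that are near-linear in $|K|$ and polynomial in $\kappa$. The lower bounds do not depend on the method, so they cover branch-and-bound as well as point-based solvers.

Three questions remain. First, for a fixed $d\ge3$, a larger polynomial in $|K|$ might permit a smaller exponent; Theorem 5.2 limits this saving only as $d$ grows. Second, the instances of Theorem 5.1 have polylogarithmic $\kappa$, and we have not determined the exact exponent for constant $\kappa$. Third, our reductions need a growing number of categories, so they do not address the algorithm of [1] for few categories.

## References

[1] G. Keinan and O. Ben-Porat. Modeling churn in recommender systems with aggregated preferences. arXiv:2502.18483, 2025.

[2] G. Keinan and O. Ben-Porat. Churn-aware recommendation planning under aggregated preference feedback. arXiv:2507.04513, 2025.

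[3] O. Ben-Porat, L. Cohen, L. Leqi, Z. C. Lipton and Y. Mansour. Modeling attrition in recommender systems with departing bandits. AAAI, 2022.

[4] P. Rusmevichientong and B. Van Roy. A tractable POMDP for a class of sequencing problems. UAI, 2001.

[5] Y. David, D. Di Castro and Z. Karnin. One-shot session recommendation systems with combinatorial items. arXiv:1607.01381, 2016.

[6] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[7] Z. Wu and Q. He. Optimal switching sequence for switched linear systems. arXiv:1805.04677.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[9] Y. Lucet. Faster than the fast Legendre transform, the linear-time Legendre transform. *Numer. Algorithms*, 1997.

[10] A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.

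[11] S. Arya, G. D. da Fonseca and D. M. Mount. Approximate convex intersection detection with applications to width and Minkowski sums. arXiv:1807.00484, 2018.

[12] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT; and R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity? Both in *J. Comput. Syst. Sci.*, 2001.

[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

[14] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. SODA, 2010.

[15] T. Badics and E. Boros. Minimization of half-products. *Math. Oper. Res.*, 1998.

## A Omitted Proofs from Section 3

**Proof of Lemma 3.2.** Since $u_t=\sum_{s\ge t}\mu_s$, we have
$$\langle u_1,\ln q\rangle+\sum_t\langle u_t,\ln R_t\rangle=\sum_t\langle\mu_t,\ln w_t^R\rangle .$$
The total mass of $\mu$ is $\|u_1\|_1$. Hence $\Phi=\sum_{t,m}\hat\mu_t(m)\ln\big(w_t^R(m)/\hat\mu_t(m)\big)$. Substituting $w^R=V_H(R)\,\hat w^R$ finishes the proof. ∎

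**Proof of Theorem 3.1.** Raise every entry below $\rho=\varepsilon/(4\kappa^2)$ to $\rho$, and take $H=\lceil\kappa\ln(4\kappa/\varepsilon)\rceil$. By Observation 2.1, each of these steps costs at most $\varepsilon/4$. All values are at most $\kappa$, so it suffices to maximize $\ln V_H$ within $\varepsilon/(2\kappa)$. Set
$$\delta=\sqrt{\frac{\varepsilon}{36\kappa^3}},\qquad \xi=\frac{\varepsilon}{4\kappa H\ln(1/\rho)},\qquad N=\Big\lceil\frac{\ln(\kappa\rho^{-H})}{\delta}\Big\rceil+1,$$
$$G=\{qe^{\delta i}: i\in\mathbb Z^d,\ \operatorname{osc}(i)\le N\}.$$
Under scaling by powers of $e^\delta$, the grid $G$ splits into $O(N^{d-1})$ classes.

*Choosing rows.* We use [11, Lemma 5]. For fixed $d$ and $\alpha>0$, it preprocesses $n$ points of $\mathbb R^d$ in time $O(n\log(1/\xi)+\xi^{-(d-1)/2-\alpha})$. Given a direction, it then returns in time $O(\log^2(1/\xi))$ two of the points whose width in that direction is at least $1-\xi$ times the width of the whole set.

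Apply this to the points $\ln P_k\in[\ln\rho,0]^d$. Make one query for each class of $G$, and keep the better of the two points. This gives categories $k(u)$, constant on classes, with
$$\sigma(u):=\langle u,\ln P_{k(u)}\rangle\ge\max_k\langle u,\ln P_k\rangle-\xi\ln(1/\rho)\|u\|_1.\tag{3}$$

*The recursion.* On $G$, let $F_H(u)=\sigma(u)+\sum_m\varphi(u(m))$. For $t=H-1,\dots,1$, put $F_{t,0}=F_{t+1}$ and
$$F_{t,m}(u)=\max_{u'}\big\{\varphi(u(m)-u'(m))+F_{t,m-1}(u')\big\},\qquad F_t=\sigma+F_{t,d}.$$
Here $u'\in G$ agrees with $u$ outside coordinate $m$, and $u'(m)\le u(m)$. Finally, maximize
$$\big(F_1(u)+\langle u,\ln q\rangle-\varphi(\|u\|_1)\big)/\|u\|_1\tag{4}$$
over $G$. Backtracking gives $u_1\ge\dots\ge u_H$, and we output $R_t=P_{k(u_t)}$. The maximum of (4) equals $\Phi(u,R)$, which is at most $\ln V_H(R)$ by Lemma 3.2.

*Accuracy.* Let $R^\star$ maximize $V_H$. Let $w_t$ be its masses, and put $u_t^\star=\sum_{s=t}^Hw_s\le\kappa w_t$. Round each coordinate of $u_t^\star/q$ down to a power of $e^\delta$, and call the resulting vector $\tilde u_t/q$. The sequence $\tilde u_t$ is nonincreasing. All coordinates of $u_t^\star/q$ lie in $[\rho^H,\kappa]$, so every vector that mixes coordinates of $\tilde u_t$ and $\tilde u_{t+1}$ lies in $G$. The recursion therefore considers $\tilde u$.

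The rounding errors of $\tilde u_t$ and $\tilde u_{t+1}$ have the same sign and are at most $\delta u_t^\star$. Thus $\tilde u_t-\tilde u_{t+1}$ is within a factor $1\pm\delta\kappa$ of $w_t$. Since $\delta\kappa\le1/3$, the normalized ratios lie in $[1-3\delta\kappa,1+3\delta\kappa]$. The inequality $\mathrm{KL}\le\chi^2$ now gives
$$\Phi(\tilde u,R^\star)\ge\ln V_H(R^\star)-9\delta^2\kappa^2=\ln V_H(R^\star)-\varepsilon/(4\kappa).$$
By (3), replacing each $R_t^\star$ with $P_{k(\tilde u_t)}$ loses at most $H\xi\ln(1/\rho)=\varepsilon/(4\kappa)$ more.

*Running time.* We have $\varphi(\lambda x)=\lambda\varphi(x)+x\varphi(\lambda)$. By induction, every table in the recursion satisfies
$$F(\lambda u)=\lambda F(u)+\varphi(\lambda)\|u\|_1\qquad(\lambda\in e^{\delta\mathbb Z}).$$
It therefore suffices to store one value per class, and (4) is constant on classes.

Up to scaling, $G$ has $O(N^{d-2})$ lines parallel to axis $m$, each with $O(N)$ points. For $y<y'\le x<x'$, concavity gives
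$$\varphi(x-y)+\varphi(x'-y')\ge\varphi(x-y')+\varphi(x'-y).$$
Along a line, the largest maximizing $u'(m)$ is consequently nondecreasing in $u(m)$. Solving the middle point and recursing on both sides handles the line in time $O(N\log N)$.

The recursion takes time $\tilde O(HN^{d-1})$, where $N=\tilde O(\sqrt{\kappa^5/\varepsilon})$. Adding the cost of the data structure, with $\alpha=\gamma-(d-1)/2$, gives the claimed bound. ∎

**Proof of Proposition 3.3.** Let $A_0=\{0\}$. Let $A_{h+1}$ consist of those vectors $P_k(1+\alpha)$, with $\alpha\in A_h$, whose logarithms are vertices of
$$\operatorname{conv}\{\ln P_k:k\in K\}+\operatorname{conv}\{\ln(1+\alpha):\alpha\in A_h\}.$$
We claim that for every positive initial mass $w$, the optimal $h$-round value is $\max_{\alpha\in A_h}\langle w,\alpha\rangle$. Indeed, by induction the optimal $(h+1)$-round value is $\max_{k,\alpha}\langle w,P_k(1+\alpha)\rangle$. The function $x\mapsto\langle w,e^x\rangle$ is convex, so this maximum is attained at a vertex.

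The Minkowski sum of convex polygons with $a$ and $b$ vertices has at most $a+b$ vertices, and it is computed by merging their edges. Hence $|A_h|\le h|K|+1$, which gives the running time.

For the bit complexity, keep instead the $h$-round value vectors that uniquely maximize some positive linear functional. They suffice to attain the optimum for every positive $w$, and by the claim they belong to $A_h$. They can be computed from the previous list by an ordinary planar convex hull, in rational arithmetic.

The last assertion follows by raising small entries and truncating the horizon, as in the proof of Theorem 3.1. ∎

## B Omitted Proofs from Section 4

**Proof of Lemma 4.2.** A row of layer $k$ has the form $S_k+\bar Pz'$ with $\|z'\|\le2\eta_0$. It is thus within a factor $1\pm3\nu$ of $\bar P$, which bounds $p_{\max}$. For any sequence $R$ of such rows, comparison with geometric series gives
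$$w_t^R=q\bar P^{\,t}e^{\pm O(\nu t)},\qquad U_t^R/w_t^R=(1-\bar P)^{-1}e^{\pm O(\nu\Gamma)}.\tag{5}$$
As $\nu$ is small, this proves the assertions about masses and tails.

Now let $R$ be optimal, and fix a round $t$. The vector $v=U_t^R\bar P/R_t$ does not depend on $R_t$. As a function of that row alone, the value is a constant plus $\langle v,R_t/\bar P\rangle$. By (5),
$$\lambda:=\frac{v(1)}{\sum_{m\ge2}v(m)}=(r/p)^t\,e^{\pm O(\nu(t+\Gamma))}.$$
For $t\le T+1$, it follows that $|\lambda-\lambda_t|\le\chi/4$. For $t>T+1$, it follows that $\lambda\le\lambda_{T+1}+\chi/4$, because $e^{O(\nu)}r/p<1$.

Put $t'=\min\{t,T+1\}$. The numbers $\lambda_1,\dots,\lambda_{T+1}$ are at least $\chi$ apart. In both cases, therefore, $\lambda\le1$ and
$$|\lambda-\lambda_k|\ge|\lambda-\lambda_{t'}|+\chi/2\qquad(k\ne t').$$
After division by $\sum_{m\ge2}v(m)$, the value of playing a row of layer $k$ in round $t$ is a constant plus
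$$\nu(2\lambda\lambda_k-\lambda_k^2)\pm4\eta_0=\nu\lambda^2-\nu(\lambda-\lambda_k)^2\pm4\eta_0.$$
Since $\nu\chi^2/4>8\eta_0$, every row of layer $t'$ is strictly better than every row of another layer. ∎

**Proof of Lemma 4.3.** The identity $\langle U_t^R,z\rangle=\eta^2b$ holds by definition. Lemma 4.2 gives $\|z\|\le\eta W^{O(1)}$. Admissibility follows, because $\eta_0\ge\Gamma^{-O(1)}$.

Apply (2). Singletons contribute $\eta^2\sum_tb_t$. Sets of size at least three contribute at most
$$\Gamma^{O(1)}\sum_{j\ge3}(T\eta W^{O(1)})^j\le\eta^3W^{O(1)}$$
in absolute value.

Consider a pair $s<t$. The part of $z_t$ that is linear in $\eta$ is orthogonal to $U=U_t^R$. The multiple of $\mathbf 1$ in $z_s$ therefore drops out at order $\eta^2$, and the pair contributes
$$\eta^2\Big(\langle U,v_sv_t\rangle-\frac{\langle U,v_s\rangle\langle U,v_t\rangle}{\|U\|_1}\Big)\pm\eta^3W^{O(1)}.$$
By (1), replacing $U$ with $U_t^S$ changes the bracket by at most $\zeta W^{O(1)}$. Since $U_t^S(2)=U_t^S(3)$, the bracket then equals $f_tx_sx_t+g_ty_sy_t$. ∎

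**Proof of Theorem 4.1.** Partition asks whether positive integers $c_1,\dots,c_N$ admit signs $s_j\in\{\pm1\}$ with $\sum_jc_js_j=0$. Take $d=3$, $T=4N+1$, $p=1/2$ and $r=Z^{-4}$, for an integer $Z\ge2$ chosen below. Lemma 4.2 gives
$$f_t=\Theta(Z^{-4t}),\qquad g_t=\Theta(2^{-t}),\qquad g_t-g_{t+1}=\Theta(2^{-t}),$$
with absolute constants.

Let $L_j=(1+g_{4j+1})/(g_{4j}-g_{4j+1})$. Layers $4j$ and $4j+1$ each have two options, indexed by signs $s_j$ and $s'_j$:
$$\big(Z^{8j+3}s_j,\ -L_jc_js_j,\ 0\big)\qquad\text{and}\qquad\big(Z^{8j+3}s'_j,\ (L_j+1)c_js'_j,\ 0\big).$$
Every other layer has only the zero option. The terms of $Q$ fall into three groups.

- The $x$-term within item $j$ is $f_{4j+1}Z^{16j+6}s_js'_j=\Theta(Z^2)\,s_js'_j$.
- Each $x$-term between items $i<j$ is $O(Z^{-16j+8i+8j+6})=O(Z^{-2})$.
- The $y$-terms have total absolute value at most $B=2^{O(N)}(\sum_jc_j)^2$, a bound independent of $Z$.

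Take $Z$ to be a sufficiently large constant times $B+N$. The second group then totals at most $0.1$ in absolute value. The first group forces $s'_j=s_j$ for all $j$ in every optimal selection. For selections with $s'=s$, the choice of $L_j$ gives
$$y_{4j}+y_{4j+1}=c_js_j,\qquad g_{4j}y_{4j}+g_{4j+1}y_{4j+1}=-c_js_j.$$
The $y$-terms between items $i<j$ therefore sum to $-c_ic_js_is_j$. Consequently
$$Q=Q_0-\tfrac12\Big(\sum_jc_js_j\Big)^2\pm0.1,$$
where
$$Q_0=\sum_j\big(f_{4j+1}Z^{16j+6}-g_{4j+1}L_j(L_j+1)c_j^2+c_j^2/2\big).$$

Encode this program around $S$, with $\zeta=0$ and $\eta=W^{-C}$ small enough that the error in Lemma 4.3 is at most $0.05\eta^2$. By Lemma 4.2,
$$\frac{V^\star-V(S)}{\eta^2}\ \begin{cases}\ge Q_0-0.15&\text{if a partition exists,}\\ \le Q_0-0.35&\text{otherwise.}\end{cases}$$

Both $\log\Gamma$ and $\log W$ are polynomial in the input length, and each tail of $S$ is a finite sum plus a geometric series. All the numbers above are therefore rationals computable in polynomial time.

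The two cases are distinguished by a threshold on $V^\star$, or by evaluating an $\varepsilon$-solution with $\varepsilon=\eta^2/10$. Since $\kappa\le4$, an optimal policy for the polynomial horizon $\lceil4\ln(4/\varepsilon)\rceil$ is such a solution. Finally, Observation 2.1 lets us make all entries distinct while changing every value by at most $\eta^2/100$. ∎

## C Omitted Proofs from Section 5

**Proof of Lemma 5.3.** Types outside $M'$ contribute a constant, so we restrict all vectors to $M'$. Write $R_t=S_te^{z_t}$ and $\psi_t(z)=\ln(U_t^R/U_T^R)$. For $j\le T$,
$$\frac{\partial\psi_t(m)}{\partial z_j(m)}=\frac{U^R_{\max\{t,j\}}(m)}{U_t^R(m)}-1.$$
This derivative vanishes for $j\le t$ and lies in $[-1,0]$ otherwise. Hence $\psi_t$ depends only on $z_{t+1},\dots,z_T$, and
$$\|\psi_t(z)-\psi_t(z')\|\le\sum_{j>t}\|z_j-z'_j\|.\tag{6}$$

*Construction.* Set $z_t=0$ for $t\notin I$. For $t=T,T-1,\dots,t_0$, let $\beta_t$ be the probability vector proportional to $U_T^S\,e^{a+\psi_t(z)}$. If $t\in I$ and $t>t_0$, set
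$$z_t=\theta\ln\beta_t.$$
At the last step, let $U^\circ$ be the tail at round $t_0$ computed with $z_{t_0}=0$, and set
$$z_{t_0}=\ln\big(\|U_{t_0}^S\|_1\,\beta_{t_0}/U^\circ\big).$$

Now $U_{t_0}^R=\|U_{t_0}^S\|_1\beta_{t_0}$. Earlier rounds are unchanged, so $V(R(a))=V(S)$. Moreover, $U_t^R=U_{t_0}^Re^{\psi_t-\psi_{t_0}}$, so
$$U_t^R=\|U_t^R\|_1\,\beta_t\qquad(t_0\le t\le T).\tag{7}$$

*Property 1.* Let $\beta_t^S$ be the normalization of $U_t^S$, and let $\ell=1+\max_t\|\ln\beta_t^S\|$. By Lemma 4.2, $e^\ell\le\Gamma^{O(1)}$. Normalization at most doubles the distance between logarithms, so (6) gives
$$\|\ln\beta_t-\ln\beta_t^S\|\le2\Big(\theta+\sum_{j>t}\|z_j\|\Big).$$
By downward induction, the left side is at most $2T\theta\ell\le1$, and $\|z_t\|\le\theta\ell$ for $t>t_0$. By (1), $\|z_{t_0}\|\le3T\theta\ell$. This proves Property 1 and admissibility.

All entries of $\beta_t$ are at least $e^{-\ell}$. Each of the $T$ steps of the construction therefore amplifies numerical errors by at most $\Gamma^{O(1)}$, which gives the claim about computation.

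*Property 2.* Use primes for a second label $a'$. Put $\omega=\operatorname{osc}(a-a')$ and $\omega_t=\operatorname{osc}(\ln\beta_t-\ln\beta'_t)$. Since $\beta_t$ and $\beta'_t$ both sum to one,
$$\omega_t/2\le\|\ln\beta_t-\ln\beta'_t\|\le\omega_t.$$
Normalization does not affect oscillation. Hence (6) gives $|\omega_t-\omega|\le2\theta\sum_{j>t}\omega_j$. As $\theta\le1/(8T)$, downward induction yields
$$\omega/2\le\omega_t\le2\omega.\tag{8}$$
Thus $\|z_t-z'_t\|\le2\theta\omega$ for $t>t_0$. By (1), also $\|z_{t_0}-z'_{t_0}\|\le2\omega+2T\theta\omega\le3\omega$.

*Property 3.* Put $a=a_{t_0}$. The mixed path is $R(a)e^h$, where $h_t=\theta\ln(\beta_t(a_t)/\beta_t(a))$ for $t\in I\setminus\{t_0\}$, and $h_t=0$ otherwise. By (8), $\|h_t\|\le2\theta\Delta$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to each mass gives
$$V(R(a)e^h)\le V(S)+\sum_t\langle U_t^{R(a)},h_t\rangle+V(S)(2T\theta\Delta)^2.$$
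For $t\in I\setminus\{t_0\}$, equation (7) shows that
$$\langle U_t^{R(a)},h_t\rangle=-\theta\,\|U_t^{R(a)}\|_1\,\mathrm{KL}\big(\beta_t(a)\,\|\,\beta_t(a_t)\big)\le0.$$

Take a round $t$ that attains $\Delta$. By (8), the logarithms of $\beta_t(a)$ and $\beta_t(a_t)$ differ by at least $\Delta/4$ in some coordinate. The vectors themselves differ there by at least $e^{-\ell}\Delta/4$. By Pinsker's inequality, their divergence is at least $e^{-2\ell}\Delta^2/32$. The value of the mixed path is therefore at most
$$V(S)-\theta\,\Gamma^{-O(1)}\Delta^2+\theta^2\,\Gamma^{O(1)}\Delta^2\le V(S)-\theta^2\Delta^2,$$
because $\theta$ is small. ∎

**Proof of Lemma 5.4.** Call the vectors $A^i$ and $B^j$, for $i,j\in[J]$. Extend them by
$$A_0^i=A_L^i=0,\qquad B_L^j=-\frac1L\sum_{\ell<L}\ell B_\ell^j.$$
Inner products are unchanged, and $\sum_{\ell\le L}\ell B_\ell^j=0$. Let $Z\ge1$ be a parameter. For each $\ell\in[L]$, create the following three layers.

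| Layer | Options | $x$ | $y$ |
|---|---|---|---|
| $3\ell-2$ | $i\in[J]$ | $0$ | $Zi+A_\ell^i-A_{\ell-1}^i$ |
| $3\ell-1$ | $j\in[J]$ | $Zj$ | $-B_\ell^j/(g_{3\ell-1}-g_{3\ell})$ |
| $3\ell$ | $j\in[J]$ | $Zj$ | $+B_\ell^j/(g_{3\ell-1}-g_{3\ell})$ |

Call the first an $A$-layer and the other two $B$-layers. The terms of $Q$ that are quadratic in $Z$ are $Z^2g_ti_si_t$ for pairs of $A$-layers and $Z^2f_tj_sj_t$ for pairs of $B$-layers. Choose the numbers $b$ to complete these squares. Then
$$Q=-\frac{Z^2}2\Big(\sum_{\substack{s<t\\ A\text{-layers}}}g_t(i_s-i_t)^2+\sum_{\substack{s<t\\ B\text{-layers}}}f_t(j_s-j_t)^2\Big)+E,\qquad |E|\le Z(J\Gamma)^{O(1)}.$$

Call a selection *consistent* if it uses a single $i$ and a single $j$. For such a selection, the $y$-values of layers $3\ell-1$ and $3\ell$ cancel, so their joint interaction with any later $A$-layer is zero. The $y$-values of the $A$-layers before them sum to $\ell Zi+A_\ell^i$. All interactions between $A$-layers and $B$-layers therefore total
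$$-\sum_{\ell\le L}B_\ell^j(\ell Zi+A_\ell^i)=-\langle A^i,B^j\rangle .$$

It follows that $E=E_A(i)+E_B(j)-\langle A^i,B^j\rangle$ on consistent selections. Here $E_A$ and $E_B$ collect the terms of $E$ within each kind of layer, and they are also bounded by $Z(J\Gamma)^{O(1)}$. Subtract $E_A(i)$ from $b$ in layer 1, and subtract $E_B(j)$ from $b$ in layer 2.

Consistent selections now have $Q=-\langle A^i,B^j\rangle$. All other selections have
$$Q\le-Z^2\Gamma^{-O(1)}+Z(J\Gamma)^{O(1)}.$$
This is at most $-1$ when $Z$ is a sufficiently large fixed power of $J\Gamma$. ∎

**Proof of Theorem 5.1.** We may assume that $\gamma>0$. Take an OV instance with lists of size $N$ and dimension $L-1$. Set $T=3L$, $r=1-2/T$ and $p=1-1/T$. Then $\Gamma$ and $\kappa$ are $O(\log^2N)$.

*The instance.* Let $J=\lceil N^\xi\rceil$, for a constant $\xi\in(0,1)$ chosen below. Split both lists into blocks of size $J$, repeating vectors if necessary. Lemma 5.4 gives a chain program for each of the $\lceil N/J\rceil^2$ pairs of blocks. Their numbers have a common bound $W=(J\Gamma)^{O(1)}$.

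Apply Lemma 5.3 with $M'=M$, $I=[T]$ and $\theta=W^{-C}$, for a sufficiently large absolute constant $C$. Put
$$n=\Big\lceil\lceil N/J\rceil^{2/(d-1)}\Big\rceil,\qquad\eta=\theta^4/n.$$
Give each pair of blocks its own label $a\in\mathcal A_n$, and encode its program around $R(a)$ at scale $\eta$. Layer $t$ of our instance contains the layer-$t$ rows of all the programs. By Lemma 4.2, we need only consider selections of one row per layer.

*Selections with a single label.* By Lemma 4.3 with $\zeta=\theta\Gamma^{O(1)}$, such a selection has value $V(S)+\eta^2(Q\pm0.1)$.

*Selections with several labels.* Suppose the selected rows are $R_t(a_t)(1+z_t)$. Let $R$ be the path with rows $R_t(a_t)$, and let $\Delta=\max_t\operatorname{osc}(a_t-a_1)\ge\theta/n$. Property 2 and (1) give
$$\big\|\ln(U_t^R/U_t^{R(a_t)})\big\|\le6T\Delta .$$
Since $\langle U_t^{R(a_t)},z_t\rangle=\eta^2b_t$, we obtain $|\langle U_t^R,z_t\rangle|\le(\eta\Delta+\eta^2)W^{O(1)}$. The terms of (2) with at least two factors total at most $\eta^2W^{O(1)}$. By Property 3 and the inequality $\eta\le\theta^3\Delta$, the value is at most
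$$V(S)-\theta^2\Delta^2+(\eta\Delta+\eta^2)W^{O(1)}\le V(S)-\theta^2\Delta^2/2\le V(S)-\eta^2 .$$

*The gap.* If an orthogonal pair exists, then $V^\star\ge V(S)-0.1\eta^2$. Otherwise $V^\star\le V(S)-0.9\eta^2$. By Observation 2.1, rounding the entries to $O(\log N)$ bits changes every value by at most $0.01\eta^2$. Evaluating an $\varepsilon$-solution with $\varepsilon=\eta^2/4$ therefore decides the OV instance.

*Running time.* The construction time and $|K|$ are both $\tilde O(N^{2-\xi})$. Also
$$1/\varepsilon=n^2(J\Gamma)^{O(1)}=O\big(N^{4/(d-1)+O(\xi)}\big).$$
Since $4\gamma/(d-1)<2$, a sufficiently small $\xi$ gives $\varepsilon^{-\gamma}=O(N^{2-\xi})$. With $\delta=\xi/4$, an algorithm as in the statement would solve OV in time $\tilde O(N^{2-\xi/2})$, contradicting the hypothesis. ∎

**Proof of Theorem 5.2.** Choose $k$ such that $k$-SAT has no $O(2^{(1-\delta)N})$-time algorithm. Let $h=\lfloor\sqrt d\rfloor$, with $d$ large enough that $h>k$. Split the $N$ variables into $h$ blocks of size at most $\lceil N/h\rceil$, and give the blocks disjoint sets of $h$ types.

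Use $r=1/4$, $p=1/2$ and $T=\binom hk$, with one layer for each set of $k$ blocks. Apply Lemma 5.3 to the types of each block, taking $I$ to be the layers that contain that block. The parameters $\Gamma$ and $\theta$ do not depend on $N$. With
$$n=\big\lceil2^{\lceil N/h\rceil/(h-1)}\big\rceil,$$
the assignments to a block can be given distinct labels in $\mathcal A_n$.

Layer $t$ has one row for every assignment to its $k$ blocks that satisfies all clauses contained in those blocks. If there is no such assignment, the formula is unsatisfiable and we stop. On the types of each of the $k$ blocks, the row equals $R_t(a)$, where $a$ labels that block's assignment. Elsewhere it equals $S_t$.

The value is a sum over types, so the losses in Lemma 5.3 add across blocks. A satisfying assignment gives a path of value $V(S)$. Every clause is checked in some layer. If the formula is unsatisfiable, every selection must therefore give some block two different assignments. By Lemma 4.2 and Property 3, in that case
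$$V^\star\le V(S)-\theta^4/n^2 .$$

After rounding as before, an $\varepsilon$-solution with $\varepsilon=\theta^4/(3n^2)$ decides satisfiability. We have $|K|=O(2^{kN/h})$ and $1/\varepsilon=O(2^{2N/(h(h-1))})$. An algorithm as in the statement would solve $k$-SAT in time $\mathrm{poly}(N)\cdot2^{\beta N}$, where
$$\beta=\frac{Ck}h+\frac{(1-2\delta)d}{h(h-1)}.$$
As $d$ grows, $\beta$ tends to $1-2\delta$. It is thus below $1-\delta$ for all sufficiently large $d$, contradicting the choice of $k$. ∎
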